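# A Short Correctness Proof for a Stochastic Fleet Composition Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the algorithm of Loxton, Lin, and Teo for choosing a vehicle fleet of bounded size under random demand. Their algorithm solves a dynamic programming recurrence by golden section search and rounding. We give a short, self-contained proof that it returns an optimal fleet, assuming exact arithmetic and that no vehicle's variable cost exceeds its hiring cost. The proof rests on one observation: each relaxed subproblem has an integer as its largest minimizer. This observation reduces the convexity of the value functions to one chain of inequalities, with no case analysis, sorting, or exchange of vehicles. It also identifies the exact point returned by the search.

*Keywords:* Fleet Composition, Dynamic Programming, Golden Section Method, Discrete Convexity

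## 1. Introduction

An organization that operates vehicles must decide how many to own before it knows how many it will need. It pays for owned vehicles even when they stand idle, and it covers any shortfall by hiring. The *fleet composition problem* asks for the cheapest balance between these two expenses.

Kirby [5] studied this question for a single vehicle type. Loxton and Lin [8] treated several types with known demands, and Loxton, Lin, and Teo [9] allowed the demands to be random. The main result of [9] is that dynamic programming, combined with the golden section method of Kiefer [4], solves the stochastic problem exactly. It has two principal parts. The value functions are convex [9, Theorem 4.1], and rounding the final search interval gives an optimal decision [9, Theorem 4.5]. The two parts are proved there by separate case analyses.

The convexity statement is classical. It follows from the marginal allocation method of Gross [3] and Fox [2], or equivalently from merging sorted lists of slopes [1, Theorem 4.2]. It also follows from the exchange arguments of discrete convex analysis [11], which Ligthart [7] has recently developed for general separable convex integer programs. Averaging two minimizers is the usual method for real variables [12], but it can fail for integer variables, as Kiselman and Samieinia [6] discuss. Moriguchi and Murota [10, Theorem 3.3] carry it out for integrally convex functions. Their proof is the closest precedent that we know for the convexity step below.

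In this paper, we derive both parts of the main result from the integrality of the relaxed subproblems. That property is Theorem 4.3 of [9], where it appears after convexity has been established. It does not depend on convexity, and we prove it first. The average of two minimizers then needs no rounding, and convexity follows at once. Tracking the largest minimizer likewise removes the case analysis for the final search interval. The algorithm and the individual ingredients are known; our contribution is the shorter proof that this arrangement gives. None of the cited results is used in the proofs.

## 2. Problem Formulation

We use the model of [9], with $m$ vehicle types and $n$ periods. The demand for type $i$ in period $j$ equals $k\in\{0,\dots,N_i\}$ with probability $\theta_{ijk}$. A type-$i$ vehicle has fixed cost $\alpha_i$, variable cost $\beta_i$, and hiring cost $\gamma_i$ per period. Throughout, we assume that

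$$\beta_i\le\gamma_i,\qquad i=1,\dots,m.$$

(Strict inequality is assumed in [9].) The expected cost of owning $p$ vehicles of type $i$ is

$$c_i(p)=n\alpha_i p+\sum_{j=1}^{n}\sum_{k=0}^{N_i}\theta_{ijk}\big\{\beta_i\min(k,p)+\gamma_i\max(k-p,0)\big\}. \tag{1}$$

We use (1) to define $c_i(p)$ for every real $p\ge0$.

Write $\mathbb Z_+=\{0,1,2,\dots\}$, and let $p_{\max}\in\mathbb Z_+$ be the largest permitted fleet size. The problem is as follows:

$$\begin{aligned}\text{Minimize}\quad&\sum_{i=1}^m c_i(p_i)\\ \text{subject to}\quad&\sum_{i=1}^m p_i\le p_{\max},\qquad p_1,\dots,p_m\in\mathbb Z_+.\end{aligned}\tag{2}$$

## 3. Preliminary Results

Call a function *polygonal* if it is affine on each interval $[k,k+1]$, $k\in\mathbb Z_+$, in its domain. We need two elementary facts about such functions.

**Lemma 3.1.** *Each $c_i$ is convex and polygonal on $[0,\infty)$.*

*Proof.* The expression in braces in (1) equals $\beta_ik+(\gamma_i-\beta_i)\max(k-p,0)$, which is convex and polygonal in $p$. The weights $\theta_{ijk}$ are non-negative. $\square$

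**Lemma 3.2.** *A polygonal function $f$ on $[0,\infty)$ is convex if its slopes $d_k=f(k+1)-f(k)$ are non-decreasing.*

*Proof.* Comparing slopes and values at $0$ gives

$$f(x)=f(0)+d_0x+\sum_{k\ge1}(d_k-d_{k-1})\max(x-k,0),$$

a locally finite sum of convex functions. $\square$

## 4. Solving the Fleet Composition Problem

For $l\in\{1,\dots,m\}$ and $\xi\in\mathbb Z_+$, let

$$g_l(\xi)=\min\Big\{\sum_{i=1}^l c_i(p_i):\ p_1,\dots,p_l\in\mathbb Z_+,\ \sum_{i=1}^l p_i\le\xi\Big\}.$$

Put $g_0=0$, and extend each $g_l$ to a polygonal function on $[0,\infty)$ by linear interpolation. Define

$$h_l(p,x)=c_l(p)+g_{l-1}(x-p),\qquad 0\le p\le x.$$

Minimizing first over $p_1,\dots,p_{l-1}$ yields the recurrence

$$g_l(\xi)=\min_{p\in\{0,\dots,\xi\}}h_l(p,\xi),\qquad \xi\in\mathbb Z_+. \tag{3}$$

The function $h_l(\cdot,\xi)$ is continuous, so it has a largest minimizer on the real interval $[0,\xi]$. We denote this point by $s_l(\xi)$. The following observation is used in both parts of the proof.

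**Lemma 4.1.** *Let $l\in\{1,\dots,m\}$ and $\xi\in\mathbb Z_+$. If $p^*$ minimizes $h_l(\cdot,\xi)$ on $[0,\xi]$, then so do $\lfloor p^*\rfloor$ and $\lceil p^*\rceil$. In particular, $s_l(\xi)$ is an integer, and*

$$g_l(\xi)=\min_{p\in[0,\xi]}h_l(p,\xi). \tag{4}$$

*Proof.* Since $\xi$ is an integer and $c_l$ and $g_{l-1}$ are polygonal, $h_l(\cdot,\xi)$ is polygonal. An affine function that attains its minimum in the interior of an interval is constant on that interval. This proves the first assertion. Hence $s_l(\xi)=\lceil s_l(\xi)\rceil$, and (4) follows from (3). $\square$

We can now prove the first part of the main result.

**Theorem 4.1.** *For each $l=0,\dots,m$, the sequence $\{g_l(\xi)-g_l(\xi-1)\}_{\xi=1}^\infty$ is non-decreasing and $g_l$ is convex on $[0,\infty)$. For each $l=1,\dots,m$, the function $h_l$ is jointly convex in its two arguments.*

*Proof.* The assertions hold for $g_0=0$. Suppose that $g_{l-1}$ is convex. Then $h_l$ is jointly convex by Lemma 3.1. Given an integer $\xi\ge1$, let $u$ and $v$ attain the minimum in (3) at $\xi-1$ and $\xi+1$, respectively. Since $(u+v)/2\in[0,\xi]$, equation (4) and joint convexity give

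$$2g_l(\xi)\le 2h_l\Big(\frac{u+v}{2},\xi\Big)\le h_l(u,\xi-1)+h_l(v,\xi+1)=g_l(\xi-1)+g_l(\xi+1). \tag{5}$$

Thus, the slopes of $g_l$ are non-decreasing, and $g_l$ is convex by Lemma 3.2. $\square$

We next recall the golden section method for $f=h_l(\cdot,\xi)$, as it is specified in [9]. Let $r=(\sqrt5-1)/2$, and start with $[a,b]=[0,\xi]$. An iteration compares the values of $f$ at

$$\tau_1=b-r(b-a)\quad\text{and}\quad\tau_2=a+r(b-a),$$

where $\tau_1<\tau_2$. It replaces $[a,b]$ by $[a,\tau_2]$ if $f(\tau_1)<f(\tau_2)$, and by $[\tau_1,b]$ otherwise. Either replacement multiplies the length by $r$. Let $[a_M,b_M]$ be the interval after $M$ iterations. The second part of the main result is given below.

**Theorem 4.2.** *Let $l\in\{1,\dots,m\}$, and let $\xi\ge1$ and $M>-\ln\xi/\ln r$ be integers. Then $\lceil a_M\rceil=s_l(\xi)$. Consequently, $\lceil a_M\rceil$ attains the minimum in both (3) and (4).*

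*Proof.* Write $s=s_l(\xi)$. Since $f$ is convex and $s$ is its largest minimizer, $f$ is non-increasing on $[0,s]$ and strictly increasing on $[s,\xi]$. Therefore $f(\tau_1)<f(\tau_2)$ forces $s<\tau_2$, while $f(\tau_1)\ge f(\tau_2)$ forces $s>\tau_1$. No iteration discards $s$, and so

$$a_M\le s\le b_M=a_M+r^M\xi<a_M+1.$$

As $s$ is an integer, $s=\lceil a_M\rceil$. $\square$

The algorithm in [9] also skips any searches that follow a repeated value of $g_l$. The next result justifies this shortcut.

**Corollary 4.1.** *Let $l\in\{1,\dots,m\}$, and suppose that $g_l(\xi)=g_l(\xi-1)$ for an integer $\xi\ge1$. Then for every integer $\kappa>\xi$, we have $g_l(\kappa)=g_l(\xi)$, and any minimizer in (3) at $\xi$ is also a minimizer at $\kappa$.*

*Proof.* By definition, $g_l$ and $g_{l-1}$ are non-increasing. The slopes of $g_l$ are therefore non-positive, and they are non-decreasing by Theorem 4.1. Once they reach zero they stay there, so $g_l(\kappa)=g_l(\xi)$. If $p$ is a minimizer at $\xi$, then

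$$g_l(\kappa)\le h_l(p,\kappa)\le h_l(p,\xi)=g_l(\xi)=g_l(\kappa).\qquad\square$$

We now state the complete method, which combines Algorithms 4.1 and 4.2 of [9]. For $\xi\ge1$, put $M(\xi)=\lfloor-\ln\xi/\ln r\rfloor+1$.

**Algorithm 4.1.** (Loxton, Lin, and Teo [9].)

1. For $l=1,\dots,m$ in turn, carry out (a) and (b) for $\xi=0,\dots,p_{\max}$ in increasing order. When $l=m$, treat only $\xi=p_{\max}$.

   (a) If $\xi=0$, set $\sigma_l(\xi)=0$. Otherwise, run $M=M(\xi)$ golden section iterations on $h_l(\cdot,\xi)$ and set $\sigma_l(\xi)=\lceil a_M\rceil$. Record $h_l(\sigma_l(\xi),\xi)$ as the value of $g_l(\xi)$.

   (b) If $0<\xi<p_{\max}$ and the values recorded at $\xi-1$ and $\xi$ agree, copy the value and decision at $\xi$ to $\xi+1,\dots,p_{\max}$, and move to the next $l$.

2. Put $\xi_m=p_{\max}$. For $l=m,\dots,1$, set $p_l^*=\sigma_l(\xi_l)$ and $\xi_{l-1}=\xi_l-p_l^*$.

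**Theorem 4.3.** *In exact arithmetic, Algorithm 4.1 returns an optimal solution $p_1^*,\dots,p_m^*$ of Problem (2). The number of evaluations of the functions $c_l$ is at most*

$$m\Big[1+\sum_{\xi=1}^{p_{\max}}\big(M(\xi)+2\big)\Big].$$

*Proof.* Stage $l$ evaluates $g_{l-1}$ only on $[0,p_{\max}]$, where it is determined by the preceding table (or is zero if $l=1$). By induction on $l$, Theorem 4.2 and Corollary 4.1 show that every recorded value is correct and every recorded $\sigma_l(\xi)$ attains the minimum in (3). Hence, in Step 2, each $\xi_l$ is non-negative and

$$c_l(p_l^*)=g_l(\xi_l)-g_{l-1}(\xi_{l-1}).$$

Summing over $l$ gives total cost $g_m(p_{\max})$, which is the optimal cost. The fleet is feasible because its size is $p_{\max}-\xi_0$.

Since $r^2=1-r$, each iteration after the first reuses one earlier test point. Step 1(a) therefore needs $M(\xi)+1$ evaluations for the search and one for the recorded value when $\xi\ge1$. It needs one evaluation when $\xi=0$. Adding these counts gives the bound. $\square$

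## 5. Discussion

Table 1 shows where the results of [9] are recovered.

| Result in [9] | Proved here in |
|---|---|
| Lemma 3.2 and Theorem 3.1 | Lemma 3.1 |
| Theorem 4.3 | Lemma 4.1 |
| Theorems 4.1, 4.2, and 4.4 | Theorem 4.1 |
| Theorem 4.5 and Corollary 4.1 | Theorem 4.2 |
| Theorem 4.6 | Corollary 4.1 |
| Correctness of Algorithm 4.2, and bound (32) | Theorem 4.3 |

Table 1: Correspondence with the results of [9].

Minimizers need not be unique, so we read the equality of decisions in [9, Theorem 4.6] as saying that the earlier decision remains optimal. Corollary 4.1 includes this assertion, which the proof in [9] does not address. Theorem 4.2 is slightly more precise than its counterpart, since it specifies which minimizer the search returns.

Simplicity is partly a matter of judgement, so we record what the other proofs of convexity require in place of (5).

- The proof in [9] splits a minimization into three ranges and bounds each range separately.
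- The merging proof [1, 2, 3] sorts the marginal costs, adding zeros for unused capacity. It must show that the smallest entries give a lower bound and that they can be chosen to form an actual fleet.
- The exchange proof [7, 11] compares optimal fleets for $\xi-1$ and $\xi+1$. After allowing for unused capacity, it finds a type whose count is larger in the second fleet, transfers one vehicle, and checks feasibility and cost.
- The averaging proof in [10] uses local convex extensions on unit cubes and a characterization of integral convexity. To apply it here, one must also verify that $h_l$ is integrally convex.

Each of these arguments gives convexity, after which the rounding in the algorithm must still be justified. In our proof, Lemma 4.1 serves both purposes, and (5) is the only further step needed for the convexity of the sequence $g_l$.

Finally, the form of (1) enters only through Lemma 3.1. All results in Section 4 therefore hold for arbitrary convex polygonal costs $c_i$. This includes costs that vary by period, provided that the variable cost never exceeds the hiring cost in the same period.
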